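# Trading Work Against Critical Path in Non-Preemptive List Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a list of jobs with precedence constraints, release dates and delays, we seek a non-preemptive $m$-machine schedule that starts every job $J_j$ by time $aW_j+bh_j$. Here $W_j$ is the work in the list up to and including $J_j$, divided by $m$, and $h_j$ is the earliest start time of $J_j$ on unboundedly many machines. The Delay List algorithm of Chekuri, Motwani, Natarajan and Stein achieves $a=b/(b-1)$ for every $b>1$. We ask whether this trade-off is the best possible, and show that in this model it is so only for $m=1$. A simple deterministic on-line algorithm achieves $a=mb\big((b/(b-1))^{1/m}-1\big)$. For each fixed $b$ this is within $O(1/m)$ of the optimum, even off-line. As $m$ grows, the optimal trade-off therefore converges to $a=b\ln\frac{b}{b-1}$, and the best common coefficient $a=b$ converges to $\frac{e}{e-1}$ rather than 2. For weighted completion time with series-parallel precedence constraints, we obtain an approximation ratio of 3.60 for $m\ge2$ and 3.15 for large $m$.

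## 1 Introduction

We study how closely a non-preemptive schedule on $m$ identical machines can follow a priority list. An instance consists of jobs $J_1,\dots,J_n$, with processing times $p_j>0$ and release dates $r_j\ge0$, and a set $E$ of precedence arcs. Let $s_j$ and $C_j=s_j+p_j$ be the start and completion times of $J_j$. A schedule must have $s_j\ge r_j$, and an arc $(i,j)$ with *delay* $d_{ij}\ge0$ requires $s_j\ge C_i+d_{ij}$. The order $J_1,\dots,J_n$ is the *list*, and we assume $i<j$ for every arc $(i,j)$. An instance is *plain* if all its release dates and delays are zero.

Two quantities indicate how long $J_j$ should expect to wait. One is the work per machine, $W_j=P_j/m$, where $P_j=p_1+\dots+p_j$. The other is its earliest possible start time,
$$h_j=\max\Big\{r_j,\ \max_{(i,j)\in E}(h_i+p_i+d_{ij})\Big\}.$$
Thus $\kappa_j=h_j+p_j$ is the length of a critical path to $J_j$.

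If only $J_j$ mattered, we could discard the later jobs, and Graham's argument [2] would give $C_j\le W_j+\kappa_j$. With preemption, list scheduling gives this bound for all jobs at once (see [3]). Without preemption the jobs conflict, since a machine given to a long job from the end of the list may be needed a moment later.

Chekuri, Motwani, Natarajan and Stein [1] resolve the conflict by inserting idle time. For every $\beta>0$, their Delay List algorithm guarantees $C_j\le(1+\beta)W_j+(1+1/\beta)\kappa_j-p_j/\beta$ [1, Theorem 5 and Section 4.3]. Equivalently,
$$s_j\le(1+\beta)W_j+(1+1/\beta)h_j\qquad\text{for all } j. \tag{1}$$
This inequality is the basis of their conversion of one-machine schedules into $m$-machine schedules. We ask how much of the loss in (1) is really forced by non-preemption.

**Definition 1** *A pair $(a,b)$ of positive numbers is* achievable *on $m$ machines if every instance has a schedule with $s_j\le aW_j+bh_j$ for all $j$. For $b>1$, let $a_m(b)$ be the infimum of the $a$ for which $(a,b)$ is achievable.*

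In these terms, (1) says that $a_m(b)\le b/(b-1)$.

**The Trade-off.** Our main result (Theorems 1 and 2) is that for all $m\ge1$ and $b>1$,
$$mb\left(1-\Big(\frac{b-1}{b}\Big)^{\frac1{m+1}}\right)\ \le\ a_m(b)\ \le\ mb\left(\Big(\frac{b}{b-1}\Big)^{\frac1m}-1\right). \tag{2}$$
For fixed $b$, it follows that
$$a_m(b)=b\ln\frac{b}{b-1}+O(1/m).$$
So on many machines, a coefficient $1+\epsilon$ on the critical path costs about $\ln(1/\epsilon)$ on the work, where Delay List pays about $1/\epsilon$.

The upper bound is attained by a deterministic on-line algorithm, Reserve List, which takes $O(n\log n+|E|)$ operations. The bound equals $b/(b-1)$ for $m=1$ and decreases strictly with $m$. For $m=1$, with delays allowed, it is exact (Theorem 4). We also show that the limiting guarantee cannot be lowered to any smaller continuous function of $W_j$ and $h_j$, even for plain out-trees (Theorem 3).

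**Completion Times.** Reserve List turns a $\rho$-approximation for weighted completion time on one machine into an approximation with ratio $(\rho u+1)/(1-(1+u/m)^{-m})$ on $m$ machines, for any $u>0$. For series-parallel precedence constraints this gives 3.60 for $m\ge2$, 3.38 for $m\ge4$, and 3.15 for large $m$. The best published ratios we know of for this class, with $m$ arbitrary, are 4 with release dates and delays [1, 7] and $2+2\ln2+\epsilon\approx3.386$ for plain instances [6]. For arbitrary precedence constraints, the ratio 5.83 of the combinatorial algorithm in [1] drops to 4.72 for large $m$. This does not match the linear programming algorithms of [6, 7].

For plain instances we can also remove all loss on the critical path: there is a schedule with $C_j\le\kappa_j+(\ln m+1+o(1))W_j$ for all $j$, and the term $\ln m$ is optimal to leading order. Inequality (1) gives $1+2\sqrt m$ here.

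**Techniques and Earlier Work.** The idea that idle time should pay for starting a job comes from [1]. Skutella and Uetz [10] extended Delay List to stochastic jobs and sharpened $1/\beta$ to $(m-1)/(m\beta)$ in the absence of release dates. For plain instances on two machines their refinement can be better than our bound, but it leaves $a$ of order $1/(b-1)$.

The closest relative of our algorithm is that of Sitters [9] for independent jobs. He spaces out the start times by following a non-preemptive schedule on one machine of speed $m$, and obtains competitive ratio $1+\frac12\cdot\frac e{e-1}+o(1)$ for weighted completion time. Our Lemma 1 exploits the same effect of spacing. The difficulty is to keep this effect under precedence constraints. A non-preemptive fast machine can hold up each job of a chain anew. A preemptive one can finish many long jobs in quick succession, so that the starts are no longer spaced. We avoid both problems by recording credit on *points of the future time axis* instead of on jobs.

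The function on the right of (2) also arises in a different problem. Schwiegelshohn and Schwiegelshohn [8] obtain it as a competitive ratio for preemptive admission control with deadlines.

## 2 A Conversion Algorithm Based on Reservations

In this section we prove the upper bound in (2). The machines can be taken away from an urgent job only when all of them are busy, so we aim to make such times rare. We require a job to reserve its whole execution interval before it starts. Reservations are made at a fixed speed, however many machines are idle, and a job may use reservations that were made while other jobs were waiting.

### 2.1 The algorithm Reserve List

Fix a parameter $\theta>0$ and let $v=1+1/\theta$. Job $J_j$ becomes *ready* at time
$$q_j=\max\Big\{r_j,\ \max_{(i,j)\in E}(C_i+d_{ij})\Big\}.$$
It is *waiting* during $[q_j,s_j)$ and *running* during $[s_j,C_j)$.

The algorithm maintains a set of *marked* points of the time axis. This set is initially empty and is always a finite union of half-open intervals. At time $t$, after noting which jobs have completed or become ready, the algorithm applies two rules in order.

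1. *Start.* Suppose that a machine is idle and that some ready job has not started. Let $J_k$ be the first such job in the list. If all of $[t,t+p_k)$ is marked, start $J_k$, erase the marks on $[t,t+p_k)$, and repeat this rule.

2. *Mark.* If a machine is still idle, mark the earliest unmarked points of $[t,\infty)$, at speed $v$. This is done whether or not any job is waiting.

To make the second rule precise, call $t$ an *event* if $t=0$, a job completes, a job becomes ready, the marking reaches an interval that is already marked, or the first rule starts a job. Let $t_0<t_1$ be consecutive events with a machine idle between them. Let $x$ be the least unmarked point of $[t_0,\infty)$ after the starts at $t_0$. Then at each time $t\in[t_0,t_1)$ the algorithm marks the point $x+v(t-t_0)$.

For example, let $m=2$ and $\theta=1/2$, and let a job of length 1 be ready at time 0. At time $t$ the interval $[0,3t)$ is marked, so on its own the job would start at time $0.5$. Now suppose that a job of length $0.5$, earlier in the list, becomes ready at time $0.4$. It starts at once and erases $[0.4,0.9)$, leaving $[0.9,1.2)$ marked. The algorithm refills the gap and continues from $1.2$. The long job starts at time $0.75$, which is $\theta$ times the total work.

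Every job eventually starts. Otherwise, from some time on, all machines would be idle and the first unstarted job would be ready. Since $v>1$, the marked interval ahead of the current time would grow until that job started.

Each start leaves at most one new marked interval ahead, so there are $O(n)$ events. With a stack for these intervals and heaps for the jobs, the algorithm takes $O(n\log n+|E|)$ operations. It is on-line: it uses the processing time of a job, and its order relative to other ready jobs, only once the job is ready.

### 2.2 Analysis

Let $N(t)$ be the number of jobs running at time $t$. A point $y$ may be marked and erased several times, always at times $t\le y$. We measure sets of marks by their length, counted with multiplicity. Thus, if a machine is idle throughout a set $A$ of times, the marks made during $A$ have length $v|A|$.

**Fact 1** *If a point receives its $i$th mark at time $t$, then $i-1\le N(t)<m$.*

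**Proof:** Let $y\ge t$ be the point. Its earlier marks were erased by $i-1$ distinct jobs. Each of these started by time $t$ and runs at time $y$, so it runs at time $t$. The second inequality holds because marks are made only when a machine is idle. □

**Fact 2** *If $N(y)<m$, then $y$ receives $N(y)+1$ marks, the last of which is never erased. If $N(y)=m$, then $y$ receives $m$ marks, all of which are erased.*

**Proof:** Each job running at time $y$ erases one mark from $y$, and no other job erases any. If $N(y)<m$, then since $v>1$ the second rule leaves $y$ marked at time $y$, and this mark is permanent. If $N(y)=m$, an $(m+1)$st mark is excluded by Fact 1. □

The first lemma bounds the time during which all machines are busy.

**Lemma 1** *For every $T\ge0$, the set of times $t\in[0,T)$ with $N(t)=m$ has length at most $(1+\theta)^{-m}\,T$.*

**Proof:** Let $T_i$ be the length of $\{t\in[0,T):N(t)\ge i\}$, so that $T_0=T$. By Fact 2, for $0\le i<m$ the points of $[0,T)$ that receive an $(i+1)$st mark have length $T_i$.

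Fix $k<m$. Consider the marks on points of $[0,T)$ other than the first $k$ marks on each point. By Fact 1 they are all made at times $t<T$ with $k\le N(t)<m$. Therefore
$$\sum_{i=k}^{m-1}T_i\le\Big(1+\frac1\theta\Big)(T_k-T_m).$$
Subtracting $T_k-T_m$ from both sides and rearranging gives
$$T_k\ge T_m+\theta\sum_{i=k+1}^{m}T_i .$$
We claim that $T_k\ge(1+\theta)^{m-k}T_m$. This is trivial for $k=m$. If it holds for all indices above $k$, then
$$T_k\ge T_m\Big(1+\theta\sum_{l=0}^{m-k-1}(1+\theta)^l\Big)=(1+\theta)^{m-k}T_m .$$
The case $k=0$ is the lemma. □

The second lemma shows that each prefix of the list waits only for its own reservations. Let $Q_j$ be the set of times at which a machine is idle and at least one of $J_1,\dots,J_j$ is waiting. This set is bounded, since every job starts.

**Lemma 2** *For every $j$, $|Q_j|\le\theta P_j$.*

**Proof:** Consider a mark made at a time $t\in Q_j$, on a point $y$. Let $J_k$ be the first waiting job at time $t$, so $k\le j$. Since $J_k$ was not started at time $t$, some point of $[t,t+p_k)$ was unmarked. Hence $t\le y<t+p_k$.

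Every job that the algorithm starts after time $t$ and before it starts $J_k$ is ahead of $J_k$ in the list. If none of these jobs erases the mark, there are two cases.

1. $y\ge s_k$. Then $y\in[s_k,s_k+p_k)$, so $J_k$ erases the mark.
2. $y<s_k$. Then the mark is never erased, so $N(y)<m$ by Fact 2. Since $J_k$ is waiting at time $y$, we have $y\in Q_j$.

Thus every mark made during $Q_j$ is either erased by one of $J_1,\dots,J_j$ or is the permanent mark of a point of $Q_j$. Job $J_i$ erases marks of length $p_i$, and each point has at most one permanent mark. Therefore
$$\Big(1+\frac1\theta\Big)|Q_j|\le P_j+|Q_j|,$$
which is the lemma. □

**Theorem 1** *For every instance, every $m\ge1$ and every $\theta>0$, the schedule produced by* Reserve List *satisfies*
$$s_j\le\frac{h_j+\theta P_j}{1-(1+\theta)^{-m}}\qquad\text{for all } j.$$
*Consequently the upper bound in (2) holds.*

**Proof:** Let $Z_j$ be the total time in $[0,s_j)$ during which none of $J_1,\dots,J_j$ is waiting. We show by induction on $j$ that $Z_j\le h_j$. Job $J_j$ itself waits throughout $[q_j,s_j)$. If $q_j=r_j$, then $Z_j\le r_j\le h_j$. Otherwise $q_j=s_i+p_i+d_{ij}$ for some arc $(i,j)$, and since $i<j$,
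$$Z_j\le Z_i+p_i+d_{ij}\le h_i+p_i+d_{ij}\le h_j.$$

Every time in $[0,s_j)$ is counted in $Z_j$, lies in $Q_j$, or has all machines busy. Lemmas 1 and 2 now give
$$s_j\le h_j+\theta P_j+(1+\theta)^{-m}s_j ,$$
which is the stated bound. For (2), take $\theta=(b/(b-1))^{1/m}-1$. The denominator is then $1/b$, so $s_j\le mb\theta\,W_j+bh_j$. □

Setting $\theta=1/m$ gives the balanced form of the guarantee.

**Corollary 1** *Every instance has a schedule with $s_j\le\gamma_m(W_j+h_j)$ for all $j$, where $\gamma_m=1/(1-(1+1/m)^{-m})$. The sequence $\gamma_m=2,\frac95,\frac{64}{37},\dots$ decreases to $\frac e{e-1}$.*

## 3 Lower Bounds

We now show that Theorem 1 is nearly the best possible. The results of this section concern the existence of schedules, so they apply to off-line algorithms of any running time.

### 3.1 Nested instances

Call an instance *nested* at $\tau$ if it has no arcs and every job has $r_j>0$ and $r_j+p_j=\tau$.

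A nested instance has a plain *tree version*, defined as follows. Put at the front of the list a chain of new jobs whose cumulative lengths are the distinct release dates. Make each original job $J_j$ a child of the chain job with cumulative length $r_j$, and drop the release dates. The result is an out-tree. For each original job, $h_j$ is unchanged and $P_j$ increases by less than $\tau$.

**Fact 3** *In any schedule for an instance nested at $\tau$, or for its tree version, at most $m$ of the original jobs start before time $\tau$.*

**Proof:** No original job completes before $\tau$. So those that start before $\tau$ are all running when the last of them starts. □

For $0<\theta<1$ and $0<\delta<(1-\theta)^n$, let $I(n,\theta,\delta)$ be the instance nested at 1 with $p_j=\delta(1-\theta)^{-j}$ for $j=1,\dots,n$. Summing the geometric series gives
$$\theta P_j=p_j-\delta,\qquad\text{and hence}\qquad h_j+\theta P_j=1-\delta . \tag{3}$$

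**Theorem 2** *If $b>1$ and $(a,b)$ is achievable on $m$ machines, even just for instances without arcs, then*
$$a\ge mb\left(1-\Big(\frac{b-1}b\Big)^{1/(m+1)}\right).$$

**Proof:** Let $\theta=a/(mb)$. If $\theta\ge1$ there is nothing to prove. Otherwise consider $I(m+1,\theta,\delta)$. By Fact 3 some job starts at time 1 or later, so (3) gives $1\le b(1-\delta)$. Letting $\delta$ increase to $(1-\theta)^{m+1}$, we obtain $(1-\theta)^{m+1}\le(b-1)/b$, which is the claim. □

This completes the proof of (2). For $a=b$ the theorem gives $b\ge1/(1-(1-1/m)^{m+1})$, so the limit $\frac{e}{e-1}$ in Corollary 1 is optimal.

### 3.2 Non-linear guarantees

Fix $u>0$ and let
$$g(z,h)=\frac{uz+h}{1-e^{-u}} .$$
With $\theta=u/m$, Theorem 1 gives $s_j\le(1+O(1/m))\,g(W_j,h_j)$. One might hope to do better for some jobs without hurting the others, for instance by giving each job the value of $u$ that suits it. The next theorem rules this out.

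**Theorem 3** *Let $f$ be continuous on $[0,\infty)^2$, with $f\le g$ everywhere and $f<g$ somewhere. For all sufficiently large $m$ there is a plain out-tree instance in which no schedule has $s_j\le f(W_j,h_j)$ for all $j$.*

**Proof:** By continuity, $f<g$ at some point $(z^*,h^*)$ with positive coordinates. Let
$$\tau=g(z^*,h^*),\qquad A=\frac{(1-e^{-u})\tau}{u},\qquad \ell_0(z)=uz+e^{-u}\tau .$$
The segment on which $g=\tau$ consists of the points $(z,\tau-\ell_0(z))$ with $0\le z\le A$. Moreover $0<z^*<A$, and
$$\int_0^{A}\frac{dz}{\ell_0(z)}=\frac1u\ln\frac{\tau}{e^{-u}\tau}=1 .$$

Lower $\ell_0$ slightly inside a small closed interval $U\subset(0,A)$ around $z^*$. This gives a positive continuous function $\ell_1\le\ell_0$, different from $\ell_0$, with $f(z,\tau-\ell_1(z))<\tau$ on $U$. For $\eta>0$, let $\ell=\ell_1+\eta$ on $[0,B]$, where $B=A-2\eta/u$. If $\eta$ is small enough, then on $[0,B]$ we have
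$$0<\ell(z)<\tau,\qquad f(z,\tau-\ell(z))<\tau,\qquad\text{and also}\qquad\int_0^{B}\frac{dz}{\ell(z)}>1. \tag{4}$$
The middle inequality holds on $U$ by continuity, and off $U$ because $f\le g<\tau$ at these points.

Extend $\ell$ as a constant beyond $B$. Define $z_0=0$ and $z_j=z_{j-1}+\ell(z_{j-1})/m$. The function $\ell$ is uniformly continuous, bounded, and bounded away from zero. Hence the integral of $1/\ell$ over $[z_{j-1},z_j]$ is $(1+o(1))/m$, uniformly in $j$. By (4), it follows that $z_{m+1}<B$ for large $m$.

Now take the tree version of the instance nested at $\tau$ with $p_j=\ell(z_{j-1})$ for $j=1,\dots,m+1$. Each original job has $h_j=\tau-\ell(z_{j-1})$ and $|W_j-z_{j-1}|\le2\tau/m$. By compactness, the middle inequality of (4) holds with a positive margin. Since $f$ is uniformly continuous on bounded sets, for large $m$ all $m+1$ original jobs have $f(W_j,h_j)<\tau$. Fact 3 completes the proof. □

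### 3.3 One machine

The following theorem shows that, with delays allowed, no improvement of the coefficients in (1) can hold for all $m$.

**Theorem 4** *For every $b>1$, $a_1(b)=b/(b-1)$.*

**Proof:** The upper bound follows from (1). For the lower bound, let $(a,b)$ be achievable on one machine. Fix $0<\delta<1$ and a positive integer $M$. The list begins with a chain of $M+1$ jobs of total length 1, with delay $\delta$ on each arc. It continues with a sufficiently large number of independent unit jobs. All release dates are zero.

Take a schedule that meets the guarantee. Let $T$ be the start time of the last chain job, so that
$$M\delta\le T\le a+b(M\delta+1).$$
The $i$th unit job starts by time $a(i+1)$. Hence the number $K$ of unit jobs that run before $T$ is at least $T/a-2$.

A gap between consecutive chain jobs that contains $k$ unit jobs has length at least $\max\{\delta,k\}\ge\delta+(1-\delta)k$. Summing over the $M$ gaps, and including any unit jobs that run before the chain, we get
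$$T\ \ge\ M\delta+(1-\delta)K\ \ge\ \frac{T-a}{b}-1+(1-\delta)\Big(\frac Ta-2\Big).$$
Divide by $T$, let $M\to\infty$, and then let $\delta\to0$. This gives $1/a+1/b\le1$, that is, $a\ge b/(b-1)$. □

## 4 Applications to Completion Times

In this section we pass from start times to completion times. Adding $p_j$ to the bound of Theorem 1, with $\theta=u/m$, gives
$$C_j\le\frac{uW_j+\kappa_j}{1-(1+u/m)^{-m}} . \tag{5}$$

### 4.1 Weighted completion time

Let the jobs have weights $w_j\ge0$, and let $\mathrm{OPT}$ be the minimum of $\sum_jw_jC_j$ on $m$ machines. The *one-machine problem* keeps the arcs but ignores release dates and delays. It asks for a list that minimizes $\sum_jw_jP_j$. We combine (5) with the two lower bounds on $\mathrm{OPT}$ used in [1].

**Theorem 5** *If the list is a $\rho$-approximation for the one-machine problem, then* Reserve List *with $\theta=u/m$ produces a schedule with*
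$$\sum_jw_jC_j\le\frac{\rho u+1}{1-(1+u/m)^{-m}}\ \mathrm{OPT}.$$

**Proof:** Order the jobs by their completion times in an optimal $m$-machine schedule. In this list, the work up to each job is at most $m$ times its completion time. So the one-machine optimum is at most $m\cdot\mathrm{OPT}$, and the given list has $\sum_jw_jW_j\le\rho\cdot\mathrm{OPT}$. Also $\sum_jw_j\kappa_j\le\mathrm{OPT}$, since no job can complete before $\kappa_j$. Now sum (5) with the weights $w_j$. □

For series-parallel precedence constraints we may take $\rho=1$ [5]. For arbitrary ones we may take $\rho=2$ [3], and a combinatorial algorithm finds such a list in $O(n^2)$ operations [4]. The resulting ratios, rounded up, are as follows.

| Precedence constraints | Delay List [1] | $m\ge2$ | $m\ge4$ | $m\ge16$ | large $m$ |
|---|---|---|---|---|---|
| series-parallel ($u=1.1$) | 4 | 3.60 | 3.38 | 3.21 | 3.15 |
| arbitrary ($u=0.85$) | 5.83 | 5.32 | 5.03 | 4.80 | 4.72 |

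### 4.2 No loss on the critical path

In a plain instance the critical path consists of work, so $h_j\le P_j$. This lets us move all of the loss onto the work term.

**Theorem 6** *For $m\ge2$, every plain instance has a schedule with $C_j\le\kappa_j+c_mW_j$ for all $j$, where*
$$c_m=\frac m{m-1}\big(1+m(m^{1/m}-1)\big)=\ln m+1+o(1).$$
*For large $m$, the statement fails with $\ln m-\ln\ln m$ in place of $c_m$, even for out-trees.*

**Proof:** Take $\theta=m^{1/m}-1$, so that $(1+\theta)^{-m}=1/m$. Theorem 1 gives
$$s_j\le h_j+\frac{h_j/m+\theta P_j}{1-1/m}\le h_j+c_mW_j .$$

For the second part, let $\theta=(\ln m-\ln\ln m)/m$. For large $m$,
$$(1-\theta)^{m+1}=\frac{\ln m}m\left(1-O\Big(\frac{\ln^2m}m\Big)\right)>\theta .$$
We may therefore form the tree version of $I(m+1,\theta,\theta)$. By (3), each original job has $h_j+\theta P_j<1$. The guarantee would make all $m+1$ of them start before time 1, contradicting Fact 3. □

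### 4.3 Lower bounds for weaker guarantees

A bound $C_j\le aW_j+b\kappa_j$ is weaker than that of Definition 1, because it lets $J_j$ wait an extra $(b-1)p_j$. A bound on the weighted sum is weaker still. We show that $a$ must grow logarithmically in $1/(b-1)$ in both cases.

**Theorem 7** *Let $a>0$ and $1<b<2$.*

1. *Suppose that, for infinitely many $m$, every plain out-tree instance has a schedule with $C_j\le aW_j+b\kappa_j$ for all $j$. Then $a\ge\ln\frac1{b-1}$.*
2. *Suppose that, for infinitely many $m$, every weighted plain out-tree instance has a schedule with $\sum_jw_jC_j\le\sum_jw_j(aW_j+b\kappa_j)$. Then $a\ge\frac14\ln\frac1{b-1}-\frac12$.*

**Proof:**

1. Let $m$ be large and $\theta=a/m$, and take the tree version of $I(m+1,\theta,\delta)$. Each original job has $\kappa_j=1$, so by (3) it satisfies
$$s_j\le\theta P_j+h_j+(b-1)<1-\delta+\theta+(b-1).$$
Fact 3 gives $b-1>\delta-\theta$. Letting $\delta$ increase to $(1-\theta)^{m+1}$, and then $m\to\infty$, we obtain $b-1\ge e^{-a}$.

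2. Let $c=\frac12\ln\frac1{b-1}$. For large $m$, let $\theta=c/m$ and $\delta=(1-\theta)^{2m+1}$. In the tree version of $I(2m,\theta,\delta)$, give each original job weight $1/p_j$ and each chain job weight 0. The total weight $w$ is at most $1/(\delta\theta)$.

   Every original job completes at time 1 or later. By Fact 3, at least $m$ of them have $C_j\ge1+p_j$. Hence $\sum_jw_jC_j\ge w+m$. On the other hand, $\sum_jw_j\kappa_j=w$. By (3), each original job has $P_j\le p_j/\theta+1$, so $\sum_jw_jW_j\le2/\theta+w/m$. The hypothesis therefore implies
$$m\le\frac{2a}\theta+\Big(b-1+\frac am\Big)\frac1{\delta\theta}.$$
Multiply by $\theta$ and let $m\to\infty$. Since $\delta\to e^{-2c}=b-1$, we obtain $c\le2a+1$.

□

As $b\to1$, our limiting coefficient $b\ln\frac b{b-1}$ equals $\ln\frac1{b-1}+o(1)$. It thus matches the first bound up to an additive $o(1)$, and the second up to a factor $4+o(1)$. By averaging, the second bound also applies to randomized job-by-job guarantees.

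## 5 Conclusions

We have determined, in the limit of many machines, the best trade-off between work and critical path that a non-preemptive schedule can guarantee for the start times of all jobs in a list. Two questions remain. The first is the exact value of $a_m(b)$ for finite $m\ge2$, where (2) leaves a gap of order $1/m$. The second is the exact trade-off when only the weighted sum of completion times is constrained. Theorem 7 shows that it is logarithmic, but a conversion that uses the weights, or randomization, might achieve better constants than Reserve List.
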